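# Can a Model Outlive Its Features? Sharp Survival Thresholds for Unpredictable Feature Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with feature evolution, a model is handed from vanishing features to emerging ones, in one pass and without storing the data. We ask whether this can go on after the labels stop, when every feature that the model was trained on is gone. We answer this for noisy rank-one Gaussian streams. Let $R$ be the mean total age of the living features times the squared signal-to-noise ratio of one reading. If $R>1$, a learner with nearly linear memory keeps the model alive for exponentially many rounds, at the best accuracy that subquadratic memory allows. If $R\le1$, every learner with subquadratic memory loses the model. If the data may be stored, the threshold moves to exactly $1/2$. Random lifetimes are better than fixed lifetimes of the same mean. We also find the exact condition on the overlapping period under which a model survives repeated cycles of replacement.

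## I. Introduction

A sensor network often runs for much longer than any of its sensors. Hou, Zhang and Zhou [1] study this situation under the name *Prediction with Unpredictable Feature Evolution* (PUFE). Old features expire at unknown times during an overlapping period, and the low rank of the data is used to connect them to the new features. Their method works in one pass. Their analysis covers one cycle of replacement, with exactly low-rank data and a label in every round.

Labels, however, may be available only at the start of a deployment. Each later generation of features must then be calibrated against its noisy predecessors, and calibration errors are inherited. This leads to our question: *when can a model outlive all of its features, and what does the one-pass requirement cost?*

Our contributions are as follows.

1. Under a steady turnover of features, we show that one-pass survival has a sharp threshold $R=1$. We find the optimal long-run accuracy and maintain it for exponentially many rounds (Theorem 3).
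2. We show that the threshold with stored data is $R=1/2$ (Theorem 4). Between the two thresholds, the model is lost only for lack of memory.
3. We give an explicit necessary and sufficient condition for surviving repeated PUFE cycles (Theorem 2).
4. As the tool behind the one-pass results, we determine the optimal accuracy under an arbitrary schedule of births and deaths (Theorem 1).

The impossibility results place no restriction on computation.

Section II sets up the problem and Section III gives the algorithms and guarantees. Section IV discusses related works, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Framework

Each feature is alive during an interval of rounds. Let $\Omega_t$ be the set of features alive in round $t$. We call $(\Omega_t)$ the *schedule*. The readings are

$$x_{tj}=\frac{y_tv_j}{\sqrt n}+g_{tj},$$

where the targets $y_t$, loadings $v_j$ and noises $g_{tj}$ are standard Gaussian, independent of each other and of the schedule. One reading has signal-to-noise ratio $1/n$. We take $n$ large, with order $n$ features alive and lifetimes of order $n$.

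- In round $t$, the learner sees $x_t=(x_{tj})_{j\in\Omega_t}$ and predicts $\hat y_t$.
- If $t\le T_1$, the label $y_t$ is then revealed. Later labels are never revealed.
- An *$s$-bit learner* carries only a state in $\{0,1\}^s$ from one round to the next.

The prediction and update maps are arbitrary measurable functions. They may depend on $t$, on an independent random seed, and on the whole schedule. Our algorithms use only the schedule seen so far.

The *quality* of a prediction is $1-\mathbb E(y_t-\hat y_t)^2$, so predicting zero has quality zero. Let $Q_s(t)$ be the supremum of the quality in round $t$ over $s$-bit learners. Let $Q_\infty(t)$ be the same supremum with unlimited memory. If the schedule is random, the expectation includes it.

Throughout, $\varphi(z)=z/(1+z)$, and $\Pi$ is the projection onto the Euclidean unit ball.

## III. The Proposed Approach

### A. Self-Train the New Features

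Both of our algorithms keep one number $h_j$ per feature, equal to zero at birth. Before round $t$ they choose $\theta_t\in\mathbb R^{\Omega_t}$ with $\|\theta_t\|\le1$, and $\zeta_t\in[0,1]$ with $\zeta_t=0$ for $t>T_1$. They then update

$$\tilde y_t=\langle\theta_t,x_t\rangle+\zeta_ty_t,\qquad h_j\leftarrow h_j+\frac{\tilde y_tx_{tj}-\theta_{tj}}{\sqrt n}\quad(j\in\Omega_t).\tag{1}$$

Subtracting $\theta_{tj}$ stops a feature from learning its own noise. Stored numbers are rounded to multiples of $n^{-2}$ and clipped to $[-n,n]$.

The weights come from a recursion that depends only on the schedule. Put $\eta_j(0)=0$ and

$$\gamma_t=\frac1n\sum_{j\in\Omega_t}\varphi(\eta_j(t-1)),\qquad q_t=\varphi(\gamma_t),\qquad \eta_j(t)=\eta_j(t-1)+\frac{\kappa_t}{n}\mathbf 1\{j\in\Omega_t\},\tag{2}$$

where $\kappa_t=1$ for $t\le T_1$ and $\kappa_t=q_t$ afterwards.

**Algorithm 1 (round $t$).**

1. Set $\mu_j=h_j/(1+\eta_j(t-1))$ for $j\in\Omega_t$, and $p_t=\Pi\big((1-q_t)\mu/\sqrt n\big)$.
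2. Predict $\langle p_t,x_t\rangle$.
3. Apply (1) with $(\theta_t,\zeta_t)=(0,1)$ if $t\le T_1$, and with $(p_t,0)$ otherwise.

**Theorem 1.** *For each $c$ there is $C$ such that the following holds for every schedule with at most $cn$ rounds and $cn$ features, and all $T_1$ and $t$.*

*(a) Algorithm 1 uses at most $Cn\ln n$ bits and has quality at least $q_t-Cn^{-2/5}$.*

*(b) For every $s$,*
$$Q_s(t)\le q_t+C\Big(\frac{s+n\ln n}{n^2}\Big)^{1/5}.$$

**Remark 1.** Part (b) covers every sketch, buffer or ensemble that fits in $o(n^2)$ bits. Since Algorithm 1 never looks ahead, advance knowledge of the expiry times is asymptotically worthless to such learners.

### B. Repeat the PUFE Cycle

Fix $\rho,D>0$ and a nonincreasing $F:[0,D]\to[0,1]$ with positive integral. Divide time into cycles of $\lceil Dn\rceil$ rounds. At the start of each cycle, $\lfloor\rho n\rfloor$ features emerge together and stay alive throughout that cycle. They vanish during the next cycle, with $\lfloor\rho nF(i/n)\rfloor$ of them alive in its round $i+1$. Only the first cycle is labeled. Define

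$$R_{\rm cyc}=\int_0^D\rho F(\sigma)\exp\Big(\rho\int_\sigma^D(1+F(\sigma'))\,d\sigma'\Big)d\sigma .$$

**Theorem 2.** *Suppose $s/(n\ln n)\to\infty$ and $s=o(n^2)$. Then $\lim_{k\to\infty}\lim_{n\to\infty}Q_s(k\lceil Dn\rceil)$ exists, and it is positive if and only if $R_{\rm cyc}>1$.*

**Remark 2.** An intact overlapping period of $bn$ rounds, as in [2], gives $R_{\rm cyc}=e^{\rho D}\sinh(\rho b)$. The required overlap is therefore exponentially small in the length of the cycle.

### C. Survive a Steady Turnover

Now let features both emerge and vanish at random. In each round, an independent $\mathrm{Poisson}(\beta)$ number of features is born. Their lifetimes are independent copies of $\lceil nL\rceil$, where $0<L\le\ell$ for a constant $\ell$. Labels stop at $T_1=\lceil\tau_0n\rceil$, with $\tau_0>\ell$. Define

$$R=\frac{\beta\,\mathbb EL^2}{2},\qquad \Gamma(q)=\beta\int_0^\ell\Pr(L>a)\,\varphi(qa)\,da .$$

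The map $\Psi=\varphi\circ\Gamma$ is increasing and strictly concave, with $\Psi(0)=0$ and $\Psi'(0)=R$. Let $q_*$ be its largest fixed point in $[0,1]$. Then

$$q_*>0\iff R>1 .$$

Nothing in Algorithm 1 corrects a slow drift in the scale of $h$. For long horizons we estimate this scale from the data.

**Algorithm 2 (round $t$; parameters $0<q<q_*$ and $\epsilon>0$).**

1. For $j\in\Omega_t$, let $na_j$ be the number of earlier rounds in which $j$ was alive. Set $\mu_j=h_j/(1+qa_j)$.
2. Predict $\big\langle\Pi\big(\mu/(\sqrt n(1+\Gamma(q)))\big),x_t\big\rangle$. Record $(\langle\mu,x_t\rangle^2-\|\mu\|^2)/n$.
3. If $t\le T_1$, apply (1) with $(\theta_t,\zeta_t)=(0,q)$.
4. Otherwise, let $\hat A_t$ be the square root of the average of the previous $\lceil\epsilon n\rceil$ records. Apply (1) with $\theta_t=\Pi\big(q\mu/(\hat A_t\sqrt n)\big)$, or with $\theta_t=0$ if that average is not positive.

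The algorithm tracks at most $2\beta\ell n$ living features and ignores any excess.

**Theorem 3.** *For every $\varepsilon>0$ there are $\tau,c_0>0$ such that, for all large $n$:*

*(a) If $s\le c_0n^2$, then $Q_s(t)\le q_*+\varepsilon$ for every $t\ge\tau n$.*

*(b) If $R>1$, Algorithm 2 with suitable parameters uses $O(n\ln n)$ bits and has quality at least $q_*-\varepsilon$ in every round $T_1<t\le e^{c_0n}$.*

**Remark 3.** The exponential horizon is optimal up to the constant, even with unlimited memory. Within $e^{Cn}$ rounds there are, with high probability, $\lceil\ell n\rceil$ consecutive unlabeled rounds without a birth. No feature is alive at the end of them. Reversing the signs of all later targets and loadings leaves the data unchanged, so later predictions cannot have positive quality.

**Remark 4.** Unpredictability helps. We have $\Gamma(q)=\beta\,\mathbb E\int_0^L\varphi(qa)\,da$, and the integral is strictly convex in $L$. Hence a mean-preserving spread of the lifetimes can only increase $R$ and $q_*$, and a fixed lifetime is the worst case. For unbounded $L$, one can ignore features older than $\ell n$ and apply part (b) to $\min(L,\ell)$. In particular, if $\mathbb EL^2=\infty$, the model survives at every birth rate, given a long enough labeled period.

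### D. Store the Data

**Theorem 4.** *Consider the setting of Section III-C.*

*(a) If $R<1/2$, then for each $\tau>\tau_0$,*
$$\limsup_{n\to\infty}\ \sup_{t\ge\tau n}Q_\infty(t)\le\frac{2R\tau_0}{(1-2R)(\tau-\tau_0)} .$$

*(b) If $R>1/2$, there is $c_1>0$ such that $\liminf_{n\to\infty}Q_\infty(\lfloor\tau n\rfloor)\ge c_1$ for every $\tau>\tau_0$. A memory of $O_\tau(n^2\ln n)$ bits suffices.*

**Remark 5.** The factor two has a simple interpretation. Two rounds at distance $\sigma n$ share about $n\mathcal K(\sigma)$ features, where

$$\mathcal K(\sigma)=\beta\,\mathbb E(L-|\sigma|)_+,\qquad\int_{\mathbb R}\mathcal K=2R .$$

With stored data, later rounds can improve the estimates of earlier targets, and these estimates can then be reused. A one-pass learner can use only the forward half of $\mathcal K$.

## IV. Related Works

| Category | Related works |
|---|---|
| Evolving features | PUFE [1] (most related), FESL [2], rare labels [3], self-healing codes [4] |
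| Online subspace learning | [5]–[9] |
| Spiked matrices with stored data | [10]–[12] |
| Memory lower bounds | [13]–[17] |

The prediction guarantees of [1], [2] compare an ensemble with its own base models. They do not say how accurate a transferred model can be. Hou et al. [3] consider rare labels under a storage budget. Rule and O'Leary [4] show in network models that Hebbian self-training can help a readout follow a drifting neural code. This is the closest precedent that we know for the mechanism. To our knowledge, none of these works gives a survival threshold that holds over all learners.

Update (1) is a variant of Oja's rule [5]. For a fixed feature set, recursion (2) becomes an optimal on-line learning curve of the kind derived by Van den Broeck and Reimann [6], and we claim no novelty for that case. Our analysis of (1) follows the scaling-limit approach of Wang, Eldar and Lu [7]. They and Dey [8] find phase transitions for particular algorithms. Bienstock et al. [9] give rates for streaming PCA under a drifting covariance.

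Theorem 4 is a threshold of the type found by Baik, Ben Arous and Péché [10]. Behne and Reeves [11] give exact error formulas for block noise profiles, and banded profiles with a seed appear in spatial coupling [12]. The constant $1/2$ is what that theory suggests. We prove it directly for causal prediction, using pinning [18] and self-avoiding paths [19].

Memory lower bounds for learning a fixed parameter include [13]–[16]. Posterior replicas are used in [17] to bound the information in a finite message for Gaussian regression, up to constant factors. A threshold requires the exact leading constant, which Lemma 3 provides. That lemma also draws on the use of many nearly orthogonal replicas by Subag [20].

## V. Examples

We report closed-form consequences and no experiments. Under a steady turnover, let $d$ be the mean number of living features and $\bar\ell$ the mean lifetime in rounds. The table gives the critical value of $d\bar\ell/n^2$.

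| Lifetime, up to scale | One pass | Stored data |
|---|---|---|
| Fixed | $2$ | $1$ |
| Uniform on $(0,1]$ | $3/2$ | $3/4$ |
| $1$ with probability $0.9$, otherwise $11$ | $8/13$ | $4/13$ |

For cycles with $\rho=1$ and $D=5$, an intact overlap of $bn$ rounds suffices exactly when $b>\operatorname{arsinh}(e^{-5})\approx0.0067$.

## VI. Conclusion

A model can outlive its features without further labels. The threshold is $R=1$ in one pass and $R=1/2$ with stored data.

Our results concern rank-one Gaussian streams with square loss. With stored data, we have not treated $R=1/2$, and for $1/2<R\le1$ we prove survival only for each fixed number of generations. Higher rank and the threshold for memory $\Theta(n^2)$ remain open.

## Appendix

We assume that $n$ is large. Constants $C$ depend only on the fixed parameters. We use three standard facts.

**(G1)** Let $\pi$ be Gaussian with mean $\mu$ and covariance at most $I$. For any law $\nu$ and unit vector $e$,
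$$\|\mathbb E_\nu x-\mu\|^2\le2\,\mathrm{KL}(\nu\|\pi),\qquad\mathbb E_\nu\langle x-\mu,e\rangle^2\le4\,\mathrm{KL}(\nu\|\pi)+2 .$$
Both follow from the Donsker–Varadhan inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^f$.

Now let $x=M+g$, with $g$ standard Gaussian and independent of $M$, and let $M_0$ be fixed.

**(G2)** $I(M;x)+\mathrm{KL}(\mathbb P_x\|N(M_0,I))=\frac12\mathbb E\|M-M_0\|^2$.

**(G3)** $\mathrm{KL}(\mathbb P_x\|N(M_0,I))\le\frac12\mathbb E\|\mathbb E[M\mid x]-M_0\|^2$.

The last fact is the Gaussian logarithmic Sobolev inequality [21], because the log density ratio has gradient $\mathbb E[M\mid x]-M_0$.

### A. Proof of Theorem 1(a)

We first analyze an arbitrary rule of the form (1). Given the past and $v$, the moments $\mathbb E\tilde y_ty_t$ and $\mathbb E\tilde y_t^2$ are

$$k_t=\langle\theta_t,v\rangle/\sqrt n+\zeta_t,\qquad k_t'=k_t^2+\|\theta_t\|^2 .$$

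Let $H_j(t)$ and $H_j'(t)$ be the sums of $k_i/n$ and $k_i'/n$ over the rounds $i\le t$ in which $j$ is alive.

**Lemma 1.** *Consider a window of at most $cn$ rounds ending at $t$, with $|\Omega_i|\le cn$ throughout. Let $J$ be a set of at most $cn$ features, none born before the window. For deterministic $\lambda\in[0,1]^J$, put*

$$U_t(\lambda)=\frac1n\sum_{J}\lambda_j(h_jv_j-H_j),\qquad V_t(\lambda)=\frac1n\sum_{J}\lambda_j(h_j^2-H_j^2-H_j'),$$

*evaluated after round $t$. For $n^{-2/5}\le\epsilon\le1$,*
$$\Pr\big(|U_t(\lambda)|+|V_t(\lambda)|>\epsilon\big)\le Ce^{-n\epsilon^2/C}.$$

*Proof.* Put $W(\lambda)=\frac1n\sum_J\lambda_j(v_j^2-1)$, and write $\lambda^i$ for $\lambda$ restricted to $\Omega_i$. Outside an event of the permitted probability:

- $\|v_J\|^2$ and all $\|v_{\Omega_i}\|^2$ are at most $2cn$;
- $|W|\le\epsilon$ for the $O(n^2)$ vectors obtained by restricting $\lambda$ or $\mathbf 1$ to at most two of the sets $\Omega_i$.

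Fix such a $v$. Then $k,k',H,H'$ are bounded by a constant. Stop the process in the first round in which $\|h_J\|^2>Mn$ before clipping, where $M$ is a large constant.

Let $d_j$ be the increment in (1) in round $i$. The variables $\tilde y_i$ and $x_{ij}$ are conditionally jointly Gaussian with covariance $k_iv_j/\sqrt n+\theta_{ij}$. Hence, conditionally,

$$\mathbb Ed_j=k_iv_j/n,\qquad\mathbb Ed_j^2=k_i'/n+O(v_j^2/n^2+\theta_{ij}^2/n).$$

Up to $O(n^{-2})$, which includes rounding, the conditional drifts of $U(\lambda)$ and $V(\lambda)$ are therefore

$$\frac{k_i}{n}W(\lambda^i)\qquad\text{and}\qquad\frac{2k_i}{n}U_{i-1}(\lambda^i).$$

The random terms in the increments are multiples of $n^{-3/2}\tilde y_i\sum\lambda_j^iv_jx_{ij}$ and $n^{-3/2}\tilde y_i\sum\lambda_j^ih_jx_{ij}$, together with

$$\frac1n\sum\lambda^i_jd_j^2\le\frac{2(\tilde y_i^2\|x_i\|^2+1)}{n^2}.$$

Replace the last term by zero when $\|x_i\|^2>Cn$. This has probability at most $e^{-n}$ and changes its mean by $O(n^{-2})$. All three terms then have conditional subexponential norm $O(1/n)$. By the maximal Bernstein inequality, each martingale part stays below $\epsilon$ except with probability $2e^{-n\epsilon^2/C}$.

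A union bound shows first that the stopped processes $U(\lambda)$ and $U(\lambda^i)$ stay below $C_0\epsilon$, and then that $V(\lambda)$ does. The same holds with $\mathbf 1$ in place of $\lambda$. For large $n$, the constant $C_0$ does not depend on $M$. If $M$ is large enough, the bound on $V(\mathbf 1)$ shows that the process never stops, so clipping never occurs. Rescaling $\epsilon$ completes the proof. ∎

Now run Algorithm 1 on a schedule with $N\le cn$ features, retaining $h_j$ for dead features too. Put $\mu_j(t)=h_j(t)/(1+\eta_j(t))$. For a time $t$ and a deterministic set $J$, write

$$A=\frac{\langle\mu_J,v_J\rangle}n,\qquad B=\frac{\|\mu_J\|^2}n,\qquad\omega=\frac{\|v_J\|^2}n,\qquad\gamma_J=\frac1n\sum_J\varphi(\eta_j(t)).$$

**Lemma 2.** *Except with probability $Ce^{-n^{1/5}/C}$,*
$$(A,B,\omega)=(\gamma_J,\gamma_J,|J|/n)+O(n^{-2/5}).$$
*Moreover, $\sum_j(1+\eta_j)\,\mathbb E(v_j-\mu_j)^2=N+O(n^{3/5})$.*

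*Proof.* Take $\epsilon=n^{-2/5}$ and assume $\|v\|^2\le2cn$. Put

$$e_i=\max_j\big(|H_j(i)-\eta_j(i)|+|H'_j(i)-\eta_j(i)|\big).$$

Apply Lemma 1 at each time $i$ with the weights $(1+\eta_j(i))^{-1}$ and $(1+\eta_j(i))^{-2}$ on $\Omega_{i+1}$. The values of $A$ and $B$ for this set are then $\gamma_{i+1}+O(e_i+\epsilon)$.

For $q=\varphi(\gamma)$ we have

$$(1-q)\gamma=q,\qquad(1-q)^2(\gamma^2+\gamma)=q,\qquad(1-q)^2\gamma\le\tfrac14 .$$

Thus $\Pi$ is inactive while $e_i$ is small, and both $k_{i+1}$ and $k'_{i+1}$ equal $\kappa_{i+1}+O(e_i+\epsilon)$. It follows that $e_{i+1}\le e_i+C(e_i+\epsilon)/n$, so $e_i=O(\epsilon)$ throughout.

Lemma 1 applied to $J$ now gives the first claim. For the second, expand

$$(1+\eta_j)(v_j-\mu_j)^2=(1+\eta_j)v_j^2-2h_jv_j+\frac{h_j^2}{1+\eta_j}$$

and use Lemma 1 again. Since $|h_j|\le n$, the exceptional event contributes negligibly to this expectation and to those below. ∎

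Take $J=\Omega_t$ at time $t-1$. Outside the exceptional event, the conditional quality of Algorithm 1 is

$$2(1-q_t)A-(1-q_t)^2(A^2+B)=q_t+O(n^{-2/5}).$$

The algorithm stores $N$ numbers of $O(\ln n)$ bits each. This proves part (a). ∎

### B. Proof of Theorem 1(b)

We show that no learner can gain information about $v$ noticeably faster than Algorithm 1. The first lemma bounds the information in a short message in terms of the predictable part of the targets.

**Lemma 3.** *Let $X=uw^\top+G$, where $u,w$ are functions of $Z$ with $\mathbb E\|u\|^2\|w\|^2<\infty$, and $G$ is an independent standard Gaussian matrix. Let $S'$ be a function of $X$ with at most $2^{s'}$ values. Given $X$, draw $Z^1,\dots,Z^K$ from the posterior, independently of each other and of $Z$. Fix a vector $a$, and let $P_i$ project onto $\operatorname{span}(a,u^1,\dots,u^{i-1})$. Then*

$$I(Z;S')\le\frac{s'}K+\frac1K\sum_{i=1}^K\mathcal L_i,\qquad\mathcal L_i=\mathbb E\Big[\tfrac12\|P_iu\|^2\|w\|^2+\langle P_iu,Gw\rangle\Big].$$

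*Proof.* Let $\mathbf Z=(Z^1,\dots,Z^K)$ and $\mathcal T=\mathrm{KL}(\mathbb P_{\mathbf Z}\|\mathbb P_Z^{\otimes K})$. Each pair $(Z^i,S')$ has the law of $(Z,S')$. Relative entropy to a product measure is superadditive, so

$$K\,I(Z;S')\le\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf Z|S'}\|\mathbb P_Z^{\otimes K})=I(\mathbf Z;S')+\mathcal T\le s'+\mathcal T.$$

Let $\mathcal N$ be the law of $G$, and put $E_0=\frac12\mathbb E\|u\|^2\|w\|^2$. Expand $\mathrm{KL}(\mathbb P_{X,\mathbf Z}\|\mathcal N\otimes\mathbb P_Z^{\otimes K})$ in both orders and use (G2):

$$\mathcal T+\mathbb E\,\mathrm{KL}(\mathbb P_{X|\mathbf Z}\|\mathcal N)=\mathrm{KL}(\mathbb P_X\|\mathcal N)+K\,I(Z;X)\le KE_0 .$$

The matrices $M_i=(I-P_i)u^i(w^i)^\top$ are pairwise orthogonal. The Donsker–Varadhan inequality with the function $\langle X,\sum_iM_i\rangle$ gives

$$\mathbb E\,\mathrm{KL}(\mathbb P_{X|\mathbf Z}\|\mathcal N)\ge\sum_i\mathbb E\big[\langle X,M_i\rangle-\tfrac12\|M_i\|_F^2\big]=\sum_i(E_0-\mathcal L_i).$$

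For the equality, replace $Z^i$ by $Z$, which preserves its joint law with $(X,P_i)$. Hence $\mathcal T\le\sum_i\mathcal L_i$. ∎

Fix an $s$-bit learner and its seed, and run Algorithm 1 beside it. The joint state $S_t$ has at most $s'=s+Cn\ln n$ bits. Define

$$\pi_t=\bigotimes_jN\Big(\mu_j(t),\frac1{1+\eta_j(t)}\Big),\qquad\Delta_t=\mathbb E\,\mathrm{KL}(\mathbb P_{v|S_t}\|\pi_t),\qquad\Lambda_t=\frac12\sum_j\ln(1+\eta_j(t)).$$

Then $\Delta_0=0$. Writing out the Gaussian densities and using Lemma 2 gives

$$\Delta_t=I(v;S_t)-\Lambda_t+O(n^{3/5}).\tag{3}$$

**Lemma 4.** *Let $O$ determine $S_t$. Let $x=yv_J/\sqrt n+g$, where $(y,g)$ is standard Gaussian and independent of $(v,O)$. Put $\bar y=\langle\mu_J,x\rangle/(\sqrt n(1+B))$. Then*

$$\mathbb E\big(\mathbb E[y\mid x,O]-\bar y\big)^2\le\frac2n\big(\Delta_t+I(v;O\mid S_t)\big)+\frac Cn .$$

*Proof.* Given $O$, compare the law of $(y,x)$ with the law obtained by replacing $v_J$ with $\mu_J$. Under the second law, $y$ given $x$ is $N(\bar y,1/(1+B))$. By (G1), the chain rule and (G3), the left side is at most

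$$2\,\mathbb E\,\mathrm{KL}\big(\mathbb P_{x|y,O}\,\|\,N(y\mu_J/\sqrt n,I)\big)\le\mathbb E\Big[\frac{y^2}n\big\|\mathbb E[v\mid x,y,O]-\mu\big\|^2\Big].$$

For fixed $y$, (G1) applied to $\pi_t$ bounds the expected squared norm by $2(\Delta_t+I(v;O,x\mid S_t))$. By (G2), $x$ contributes at most $y^2|J|/(2n)$ to this information. Now average over $y$. ∎

Given $(v,S_t)$, the quality of $\bar y$ is

$$f(A,B)=\frac{2A}{1+B}-\frac{A^2+B}{(1+B)^2},\qquad\text{where }f(\gamma,\gamma)=\varphi(\gamma).\tag{4}$$

**Lemma 5.** *Suppose rounds $t+1,\dots,t+m$ are all labeled or all unlabeled, and let $J$ be the union of their sets $\Omega_i$. Put $\kappa_J=1$ in the first case and $\kappa_J=\varphi(\gamma_J)$ in the second. Put $\nu_J=\frac1n\sum_J(1+\eta_j(t))^{-1}$. For every integer $K\ge1$,*

$$I(v;S_{t+m}\mid S_t)\le\frac m2\kappa_J\nu_J+C\Big[\frac mn(\Delta_t+m)+\frac{s'}K+\sqrt{Km}+n^{3/5}\Big].$$

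*Proof.* We may assume $J\neq\emptyset$. Write $S=S_t$. Let $u\in\mathbb R^m$ hold the targets of the block, and let $X=uv_J^\top/\sqrt n+G$ include the unobserved readings as well. By Lemma 2,

$$\|v_J-\mu_J\|^2/n=\omega-2A+B=\nu_J+O(n^{-2/5})$$

outside the exceptional event. In the labeled case, (G2) bounds the information by $I(v;X\mid u,S)\le\frac m{2n}\mathbb E\|v_J-\mu_J\|^2$, as required. We turn to the unlabeled case.

*Step 1: reveal one projection.* Let $e=\mu_J/\|\mu_J\|$, or a fixed unit vector if $\mu_J=0$. Put

$$\alpha=\frac{\langle v_J,e\rangle}{\sqrt n},\quad w=\frac{v_J}{\sqrt n}-\alpha e,\quad a=Xe=\alpha u+Ge,\quad\bar u=\frac{\sqrt B}{1+B}\,a,\quad r=u-\bar u .$$

The entries of $\bar u$ are the predictions $\bar y$ of Lemma 4. The variables $\omega$ and $r_i$ have bounded moments of every fixed order. By (G2) and (G1),

$$I(v;a\mid S)\le I(v;a\mid u,S)\le\frac m{2n}\mathbb E\langle v_J-\mu_J,e\rangle^2\le\frac mn(2\Delta_t+1).\tag{5}$$

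Given $(S,a)$, the rest of $X$ is $uw^\top$ plus independent standard Gaussian noise on $\mathbb R^m\otimes e^\perp$. Apply Lemma 3 conditionally, with $Z=(u,v)$ and $S'=S_{t+m}$. It remains to bound

$$\mathcal L=\mathbb E\big[\tfrac12\|Pu\|^2\|w\|^2+\langle Pu,Gw\rangle\big].$$

Here $P$ is an orthogonal projection of rank at most $K$ with $Pa=a$. It is conditionally independent of $(u,v)$ given $(S,X)$. Note that

$$Pu=\bar u+Pr,\qquad\|Pu\|^2=\|u\|^2-\|r\|^2+\|Pr\|^2 .$$

*Step 2: the noise term.* Since $w\perp e$, we have $\mathbb E\langle\bar u,Gw\rangle=0$. Put

$$z=u-\frac{Xv_J}{\sqrt n(1+\omega)},\qquad\chi=\alpha-\frac{(1+\alpha^2)\sqrt B}{1+B}.$$

Given $(v,S)$, the vector $z$ is $N(0,I/(1+\omega))$ and is independent of $(X,P)$. Substituting $Xv_J/\sqrt n=\omega u+\alpha(a-\alpha u)+Gw$ gives

$$Gw=(1+\alpha^2)r-\chi a-(1+\omega)z .$$

We have $\langle Pr,a\rangle=\langle r,a\rangle$ and $\mathbb E[\langle r,a\rangle\mid v,S]=m\chi$. So the middle term contributes $-m\,\mathbb E\chi^2\le0$ to $\mathbb E\langle Pr,Gw\rangle$. Since $\mathbb E(1+\omega)\|Pz\|^2\le K$, the last term contributes at most $C\sqrt{Km}$ by Cauchy–Schwarz. Using $\|w\|^2=\omega-\alpha^2$, we obtain

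$$\mathcal L\le\tfrac12\mathbb E\big[(\|u\|^2-\|r\|^2)\|w\|^2\big]+\mathbb E\big[(1+\omega)\|Pr\|^2\big]+C\sqrt{Km}.$$

By (4), the first term is $\frac m2\mathbb E[f(A,B)\|w\|^2]$. Since $\|w\|^2\le\omega-2A+B$, Lemma 2 bounds it by $\frac m2\kappa_J\nu_J+O(n^{3/5})$. The event $\omega>2c$ is exponentially unlikely. Therefore

$$\mathcal L\le\frac m2\kappa_J\nu_J+C\big(\mathbb E\|Pr\|^2+\sqrt{Km}+n^{3/5}\big).\tag{6}$$

*Step 3: the residual is nearly orthogonal to $P$.* Let $\hat r_i=\mathbb E[r_i\mid S,X,u_{-i}]$. Apply Lemma 4 to row $i$, with $O=(S,X_{-i},u_{-i})$. By (G2), $I(v;O\mid S)\le Cm$. Hence

$$\mathbb E\|\hat r\|^2\le C\frac mn(\Delta_t+m).$$

Put $Y=\mathbb E\|Pr\|^2$ and $Y_0=\mathbb E\sum_iP_{ii}r_i^2$. Since $\sum_iP_{ii}^2\le K$, Cauchy–Schwarz gives $Y_0\le C\sqrt{Km}$. Let $P^\circ$ be $P$ with its diagonal set to zero. The entry $(P^\circ r)_i$ is determined by $(P,S,X,u_{-i})$, so

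$$Y-Y_0=\mathbb E\langle r,P^\circ r\rangle=\mathbb E\langle\hat r,P^\circ r\rangle\le(\mathbb E\|\hat r\|^2)^{1/2}\big(\sqrt Y+\sqrt{Y_0}\big).$$

Thus $Y\le2Y_0+2\mathbb E\|\hat r\|^2$. Together with (5), (6) and Lemma 3, this proves the lemma. ∎

We can now prove part (b). Put $\delta=(s'/n^2)^{1/5}\ge n^{-1/5}$. We may assume $\delta\le1$. Split the rounds before the prediction into $O(1/\delta)$ blocks of length at most $\lceil\delta n\rceil$, with a cut at $T_1$. Take $K=\lceil\delta^3n\rceil$.

Consider one block $t+1,\dots,t+m$. Let $N'$ count the features of $J$ that are not alive throughout it. These counts sum to at most $2N$ over all blocks. By (2), every $\kappa_i$ in the block is within $C(N'+m)/n$ of $\kappa_J$. Using $\ln(1+z)\ge z-z^2/2$, we get

$$\Lambda_{t+m}-\Lambda_t\ge\frac m2\kappa_J\nu_J-C\frac mn(N'+m).$$

The leading term cancels the one in Lemma 5. Since $I(v;S_{t+m})\le I(v;S_t)+I(v;S_{t+m}\mid S_t)$, equation (3) gives

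$$\Delta_{t+m}\le(1+C\delta)\Delta_t+C\delta N'+C\delta^2n .$$

Iterating over the blocks gives $\Delta_{t-1}\le C\delta n$ for the prediction round $t$.

Finally, apply Lemma 4 at time $t-1$, with $O=S_{t-1}$ and $J=\Omega_t$. The best predictor $\mathbb E[y_t\mid S_{t-1},x_t]$ has quality

$$\mathbb Ef(A,B)+\mathbb E\big(\mathbb E[y_t\mid S_{t-1},x_t]-\bar y\big)^2\le q_t+C\delta .\qquad∎$$

### C. Proof of Theorem 2

By Theorem 1, it suffices to study (2). Suppose that the old features enter an unlabeled cycle with value $\eta$. The value $x$ of the new features follows an Euler scheme for

$$x'=\varphi\big(\rho[\varphi(x)+F(\sigma)\varphi(\eta+x)]\big),\qquad x(0)=0,\tag{7}$$

and $q_t$ is approximated by the right side. The scheme converges because this side is Lipschitz in $(x,\eta)$ and $F$ has bounded variation.

Put $\Theta(\eta)=x(D)$. The limiting values at the ends of the cycles are $\eta^{(1)}=D$ and $\eta^{(k+1)}=\Theta(\eta^{(k)})$. For $k\ge2$, the limiting quality at the end of cycle $k$ is

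$$\varphi\big(\rho[\varphi(\eta^{(k)})+F(D-)\varphi(\eta^{(k-1)}+\eta^{(k)})]\big).$$

The map $\Theta$ is continuous and increasing, with $\Theta(0)=0$ and $\Theta\le D$. So $\eta^{(k)}$ decreases to its largest fixed point.

For $0<\lambda<1$ and $z>0$ we have $\varphi(\lambda z)>\lambda\varphi(z)$. Comparison in (7) therefore gives $\Theta(\lambda\eta)>\lambda\Theta(\eta)$ for $\eta>0$. Hence $\Theta(\eta)/\eta$ is strictly decreasing, and a positive fixed point exists if and only if $\Theta'(0)>1$.

The linearization of (7) is $\xi'=\rho(1+F)\xi+\rho F$ with $\xi(0)=0$. Its solution gives $\Theta'(0)=\xi(D)=R_{\rm cyc}$. ∎

### D. Proof of Theorem 3

The next lemma turns a bound at one time into a bound at all later times.

**Lemma 6.** *Under a steady turnover, $Q_s(t)$ is nonincreasing for $t>T_1$, for every $s\le\infty$.*

*Proof.* Let $T_1<t'<t$. Given a learner for round $t$, we build one for round $t'$. Using its seed, the new learner simulates $t-t'$ initial rounds, including the lifetimes and loadings of the features born in them. It then feeds its real stream to the given learner as the continuation.

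The simulated features are dead by real round $T_1$. Until then the labels are available at each update, so their readings can be generated with the correct law. Every label that the given learner expects is also available. The schedule has the correct law because births are independent and identically distributed over rounds. Thus the two learners have the same memory and the same quality. ∎

For $t>\ell n$ and fixed $p\in[0,1]$, the sum $\frac1n\sum_{\Omega_t}\varphi(pa_j)$ has mean $\Gamma(p)+O(1/n)$. It is a Poisson sum of bounded terms. So for fixed $\epsilon>0$,

$$\Big|\frac1n\sum_{j\in\Omega_t}\varphi(pa_j)-\Gamma(p)\Big|\le\epsilon\tag{8}$$

except with exponentially small probability.

*Part (a).* If $\kappa_i\le p+o(1)$ during the last $\lceil\ell n\rceil$ rounds, then (2) and (8) give $q_t\le\Psi(p)+o(1)$. The iterates $\Psi^k(1)$ decrease to $q_*$. Choose $k$ with $\Psi^k(1)\le q_*+\varepsilon/2$, and put $\tau=\tau_0+2k\ell$.

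With probability $1-o(1)$, the schedule up to $t=\lfloor\tau n\rfloor$ has $O(n)$ features and satisfies $q_t\le\Psi^k(1)+o(1)$. Theorem 1(b) gives the claim at this round if $c_0$ is small. Lemma 6 extends it to all later rounds.

*Part (b).* Choose $q\in(0,q_*)$ with $q>q_*-\varepsilon/2$, and write $\Gamma=\Gamma(q)$. Strict concavity gives $\varphi(\Gamma)>q$, that is,

$$q^2(1+1/\Gamma)<q .\tag{9}$$

Let $A_t=\langle\mu,v_{\Omega_t}\rangle/n$ and $B_t=\|\mu\|^2/n$ for the vector $\mu$ used in round $t$. The record of round $t$ has conditional mean $A_t^2$. For small fixed $\epsilon$, each of the following fails in a given round with probability at most $e^{-c'n}$, where $c'>0$ depends on $\epsilon$.

1. At most $2\beta\ell n$ features are alive, at most $C\epsilon n$ were born or died in the last $\lceil\epsilon n\rceil$ rounds, and (8) holds for $p=q$ if $t>\ell n$.
2. Lemma 1 holds with tolerance $\epsilon$ for the weights $(1+qa_j)^{-1}$ and $(1+qa_j)^{-2}$ on $\Omega_t$.
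3. The last $\lceil\epsilon n\rceil$ centered records, each multiplied by $\mathbf 1\{A_i^2+B_i\le(\Gamma+1)^2\}$, have an average of absolute value at most $\epsilon$. None of the records so counted is clipped.

The third statement follows from the Bernstein inequality. For $c_0$ small, all three hold up to round $e^{c_0n}$ with probability $1-o(1)$. On this event we prove by induction that

$$|k_t-q|\le\sqrt\epsilon,\qquad k_t'\le q .\tag{10}$$

This holds in labeled rounds, where $k_t=q$ and $k'_t=q^2$. Suppose it holds before a round $t>T_1$. Then $H_j=qa_j+O(\sqrt\epsilon)$ and $H_j'\le qa_j$. Statements 1 and 2 give, for $\ell n<i\le t$,

$$A_i=\frac1n\sum_{j\in\Omega_i}\frac{H_j}{1+qa_j}+O(\epsilon)=\Gamma+O(\sqrt\epsilon),\qquad B_i\le\Gamma+O(\sqrt\epsilon).\tag{11}$$

Each summand in (11) is bounded and changes by $O(1/n)$ per round. By statement 1, $A_i=A_t+O(\epsilon)$ throughout the last $\lceil\epsilon n\rceil$ rounds. These rounds come after $\ell n$ if $\epsilon<\tau_0-\ell$. Statement 3 now gives $\hat A_t=A_t+O(\epsilon)$. Before the projection $\Pi$, we therefore have

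$$k_t=\frac{qA_t}{\hat A_t}=q+O(\epsilon),\qquad k_t'=k_t^2+\frac{q^2B_t}{\hat A_t^2}\le q^2\Big(1+\frac1\Gamma\Big)+O(\sqrt\epsilon).$$

The implied constants do not depend on $t$ or $\epsilon$. By (9), both bounds in (10) hold for small $\epsilon$. In particular, $\Pi$ is inactive. This closes the induction.

By (11), the conditional quality of the prediction is

$$\frac{2A_t}{1+\Gamma}-\frac{A_t^2+B_t}{(1+\Gamma)^2}\ge\varphi(\Gamma)-O(\sqrt\epsilon)\ge q .$$

The prediction vector always has norm at most one, so the loss has a bounded second moment. The failure event therefore contributes $o(1)$. The algorithm stores $O(n)$ numbers of $O(\ln n)$ bits each. ∎

### E. Proof of Theorem 4

Put $T=\lfloor\tau n\rfloor$. Form the bipartite graph that joins each round $t\le T$ to the features in $\Omega_t$. Write $\xi_i$ for the target or loading at vertex $i$, so that an edge carries $x_{ij}=\xi_i\xi_j/\sqrt n+g_{ij}$. Call the labeled rounds *seeds*.

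Let $\ell_j$ be the lifetime of feature $j$ in rounds. By Poisson concentration, with probability $1-o(1)$ the graph has $O(n)$ vertices, every $|\Omega_t|\le2\beta\ell n$, and uniformly

$$\frac1{n^2}\sum_{j\in\Omega_t}\ell_j\le2R+o(1)\quad(t\le T),\qquad\frac{|\Omega_t\cap\Omega_{t'}|}n=\mathcal K\Big(\frac{t-t'}n\Big)+o(1)\quad(\ell n<t,t'\le T).\tag{12}$$

Fix such a schedule.

*Part (a).* Give the learner all readings and seeds. In addition, reveal each $\xi_i$ independently with probability $\epsilon$. Let $m_j$ be the posterior mean of $\xi_j$, and let $m_j^i$ be this mean when $\xi_i$ is also revealed. Put $p_j=\mathbb Em_j^2$.

Differentiating the product measure of the revealed set gives

$$\frac d{d\epsilon}\sum_jp_j\ge\sum_{i,j}\mathbb E(m_j^i-m_j)^2 .$$

Since $\sum_jp_j=O(n)$, the right side is $O(n^{3/2})$ for some $\epsilon\le n^{-1/2}$. Fix this $\epsilon$.

Suppose that $i$ is neither a seed nor revealed. Then $\xi_i$ and the noise on its edges are independent of all other observations. By (G1), the second moment of its posterior mean is at most twice the conditional information that its edges carry about it. Bound this information by the relative entropy of those readings, given $\xi_i$ and the other observations, to pure noise. By (G3), every non-seed $i$ satisfies

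$$p_i\le\epsilon+\frac1n\sum_{j\sim i}\mathbb E\big[\xi_i^2(m_j^i)^2\big].$$

Sum this against bounded deterministic weights $\lambda_i\ge0$ on the non-seeds. All moments of $m_j$ and $m_j^i$ are bounded. By Cauchy–Schwarz and the choice of $\epsilon$, replacing $m_j^i$ by $m_j$ costs $O(n^{3/4})$ in total. Replacing $\xi_i^2$ by $1$ then costs $O(\sqrt n)$, because $\frac1n\sum_{i\sim j}\lambda_i(\xi_i^2-1)$ has $L^2$ norm $O(n^{-1/2})$. Thus

$$\sum_i\lambda_ip_i\le\frac1n\sum_jp_j\sum_{i\sim j}\lambda_i+o(n).$$

Use this first with weight $1$ on the unlabeled rounds, and then with weights $\ell_j/n$ on the features. By (12),

$$\sum_{T_1<t\le T}p_t\le\sum_j\frac{\ell_j}np_j+o(n)\le2R\Big(T_1+\sum_{T_1<t\le T}p_t\Big)+o(n).$$

Averaging over the schedule gives

$$\sum_{T_1<t\le T}Q_\infty(t)\le\frac{2RT_1}{1-2R}+o(n).$$

Lemma 6 completes the proof of part (a).

*Part (b).* Set $p_i^d=1$ at the seeds for all $d\ge0$. At other vertices, set $p_i^0=0$ and

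$$p_i^{d+1}=\varphi(G_i^d),\qquad G_i^d=\frac1n\sum_{j\sim i}p_j^d .$$

**Lemma 7.** *For fixed $d$, a polynomial of degree at most $d+1$ in the readings and labels predicts $\xi_i$ with quality $p_i^d+O(1/n)$.*

*Proof.* Consider walks $\pi=(i_0=i,\dots,i_k)$, with $k\le d$, whose last vertex is their only seed. Give such a walk the weight

$$w(\pi)=\prod_{l<k}\big(1+G_{i_l}^{d-1-l}\big)^{-1}.$$

Unrolling the recursion gives $p_i^d=\sum_\pi w(\pi)n^{-k}$. Define

$$\hat\xi_i=\sum_{\pi\text{ self-avoiding}}w(\pi)\,n^{-k/2}\,\xi_{i_k}\prod_{l<k}x_{i_li_{l+1}} .$$

Each term contributes $w(\pi)n^{-k}$ to $\mathbb E\xi_i\hat\xi_i$. Only $O(n^{k-1})$ walks of length $k$ repeat a vertex. Hence $\mathbb E\xi_i\hat\xi_i=p_i^d+O(1/n)$.

Now take a pair of paths whose union has $E$ edges and $V$ vertices. It contributes $O(n^{-E})$ to $\mathbb E\hat\xi_i^2$, and its shape has $O(n^{V-1})$ embeddings. Unions that contain a cycle therefore contribute $O(1/n)$ in total.

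In every other pair, the two paths share an initial segment and are disjoint afterwards. Such a pair contributes $w(\pi)w(\pi')n^{-E}(1+O(1/n))$. Allowing repeated vertices changes the sum by $O(1/n)$. The resulting sum $\sigma_i^d$ agrees with $p_i^d$ at the seeds and at $d=0$. Splitting according to whether the first edge is shared gives

$$\sigma_i^{d+1}=(1+G_i^d)^{-2}\Big((G_i^d)^2+\frac1n\sum_{j\sim i}\sigma_j^d\Big).$$

By induction, $\sigma_i^d=p_i^d$. The quality is $2\mathbb E\xi_i\hat\xi_i-\mathbb E\hat\xi_i^2=p_i^d+O(1/n)$. ∎

It remains to bound $p_T^d$ from below, uniformly in $\tau$. Call a continuous function $\psi\ge0$ on $[\ell,\tau]$ *attainable* if, for some fixed $d$, we have $p_t^d\ge\psi(t/n)-o(1)$ uniformly for $\ell n<t\le T$. Extend such functions by zero.

Suppose $\psi\le\epsilon$ is attainable. Two steps of the recursion, together with (12) and $\varphi(z)\ge z(1-z)$, show that $(1-C\epsilon)\,\mathcal K*\psi$ is attainable. Here $C$ depends only on $\beta$ and $\ell$.

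Since $\int\mathcal K=2R>1$, we can choose $W\ge\ell$ and a small $\epsilon>0$, both independent of $\tau$, such that

$$\lambda:=(1-C\epsilon)\int\mathcal K(\sigma)\cos(\pi\sigma/W)\,d\sigma>1 .$$

By Lemma 6 we may assume $\tau\ge\tau_0+W$. Let $\psi_0(\sigma)=\sin(\pi(\tau-\sigma)/W)$ on $[\tau-W,\tau]$, and let $\psi_0=0$ elsewhere. The untruncated sine is nonpositive on the two adjacent intervals of length $W$. The kernel $\mathcal K$ is even, nonnegative and supported in $[-\ell,\ell]$. Therefore

$$(1-C\epsilon)\,\mathcal K*\psi_0\ge\lambda\psi_0 .$$

A small bump inside $[\ell,\tau_0]$ is attainable, because those rounds are seeds. The kernel $\mathcal K$ is positive near zero. So finitely many steps, each followed by truncation at $\epsilon$, give an attainable function that is positive on all of $[\ell,\tau]$.

Some positive multiple of $\psi_0$ is thus attainable. Since $\lambda>1$, finitely many further steps show that $\epsilon\psi_0$ is attainable. One more step gives, for some fixed $d$,

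$$p_T^d\ge(1-C\epsilon)\,\epsilon\int_0^\ell\mathcal K(\sigma)\sin(\pi\sigma/W)\,d\sigma-o(1).$$

The constant on the right is positive and independent of $\tau$. Lemma 7 turns it into the required quality.

Finally, the estimator has fixed degree and polynomially many terms with bounded coefficients. Storing each of the $O(n^2)$ readings and labels to $O(\ln n)$ bits therefore changes its quality by $o(1)$. ∎
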